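# Smooth Verification Functions and Critical Subsolutions under Sleek State Constraints

Claude

*Autonomous unpublished manuscript*

We study classical solutions of the Hamilton–Jacobi inequality on a sleek set $K$ which is the closure of a bounded Lipschitz domain. For the Bolza problem we prove that one verification function, of class $C^1$ on $(0,1)\times K$, certifies all minimizers, and that its gradient along them is the adjoint state. The system is affine in an unrestricted control that acts nondegenerately on the span of the normal cone. The Lagrangian is uniformly convex in the control and has quadratic growth. The end point costs are separated and $C^1$, or merely lower semicontinuous in the calculus of variations. As a consequence, every Tonelli Hamiltonian has a $C^1$ critical subsolution on $K$, which extends the theorem of Fathi and Siconolfi to state constraints. If $K$ also satisfies a one-sided $C^{1,\alpha}$ condition, there is a critical subsolution of class $C^{1,\alpha/(1+\alpha)}$ up to the boundary, and this exponent is optimal. In particular, for smooth boundaries Bernard's $C^{1,1}$ theorem must be replaced by a $C^{1,1/2}$ theorem.

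*Keywords:* Optimal control, state constraints, sleek set, verification function, adjoint state, critical subsolution

*Mathematics Subject Classification:* 49K15, 49L99, 49N60, 35F21

## 1. Introduction

Let $K\subset\mathbb R^n$ be compact. A pair $(x,u)$ with $u\in L^2(0,1;\mathbb R^m)$ is called admissible if
$$x'=f(t,x,u):=b(t,x)+g(t,x)u\ \text{ a.e.},\qquad x(t)\in K\ \text{ for all }t. \tag{1}$$
We are interested in the Bolza problem
$$\bar J=\min\Big\{\varphi_0(x(0))+\int_0^1L(t,x,u)\,dt+\varphi_1(x(1))\ \Big|\ (x,u)\text{ admissible}\Big\}, \tag{2}$$
whose Hamiltonian is
$$H(t,x,p)=\max_{u\in\mathbb R^m}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big). \tag{3}$$
A Lipschitz function $W$ on $[0,1]\times K$ is a *verification function* if
$$W_t+H(t,x,\nabla W)\le0\ \text{ a.e.},\qquad W(0,\cdot)\le\varphi_0,\qquad W(1,\cdot)+\varphi_1\ge\bar J. \tag{4}$$
When $W$ is $C^1$ on $(0,1)\times K$, it reduces global optimality to pointwise conditions. All minimizers then obey one continuous feedback law,
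$$z'=H_p(t,z,\nabla W(t,z)). \tag{5}$$

Along a minimizer, $\nabla W$ plays the role of the adjoint state, and under state constraints the adjoint state may jump. Frankowska [12] showed that it does not jump in $(0,1)$ if $K$ is sleek and $H_p$ is strictly monotone in the normal directions. Hölder estimates were added in [3]. These results treat one trajectory at a time. We ask whether the adjoint states of all minimizers are traces of a single continuous gradient field satisfying (4).

The answer is positive (Theorem 4.1) under the following conditions:

*a*) $K$ is sleek and is the closure of a bounded Lipschitz domain;

*b*) the data are smooth, $L$ is uniformly convex in $u$ with quadratic growth, and $g^*$ is uniformly injective on the spans of the normal cones to $K$;

*c*) either $\varphi_0,\varphi_1$ are $C^1$, or $f(t,x,u)=u$ and $\varphi_0,\varphi_1$ are lower semicontinuous, possibly with infinite values.

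No modulus of continuity is imposed on the normals, and no second order condition on the minimizers.

We next turn to the stationary inequality
$$H(x,\nabla w(x))\le E\quad\text{a.e. in }K \tag{6}$$
for a Tonelli Hamiltonian. The least $E$ for which (6) has a Lipschitz solution is the critical value. Under *a*), the $C^1$ solutions of (6) are dense among the Lipschitz ones at every level, including the critical one (Theorem 4.2). Suppose in addition that, for some $\alpha\in(0,1]$,
$$\langle n,y-x\rangle\le C_0|n|\,|y-x|^{1+\alpha}\qquad\forall\,x,y\in K,\ n\in N_K(x). \tag{7}$$
Then the same holds for solutions that are $C^{1,\alpha/(1+\alpha)}$ on $K$ and locally $C^{1,1}$ in its interior (Theorem 5.1). Condition (7) is satisfied by $C^{1,\alpha}$ domains. With $\alpha=1$, it is satisfied by convex bodies and by the compact intersections of $C^{1,1}$ sets studied in [12, Section 4]. The exponent $\alpha/(1+\alpha)$ is optimal, and a reentrant corner can rule out $C^1$ solutions altogether. We do not claim that sleekness is necessary.

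Nonsmooth verification functions, and smooth ones that certify optimality up to an arbitrarily small error, are classical [9, 17]. The difficulty is to have smoothness and no error at the same time. On manifolds without boundary this was achieved for (6) by Fathi and Siconolfi [10, 11] in the class $C^1$, and by Bernard [2] in the class $C^{1,1}$. See [14] for time periodic equations. Under state constraints, weak KAM theory was developed in [6, 15], and fractional semiconcavity of the value function on smooth domains was proved in [5]. We know of no earlier theorem giving exact $C^1$ subsolutions up to the boundary.

From [10] we take the plan of making a subsolution strict away from the optimal set and smoothing it there. Semiconcavity, on which that plan relies, is replaced here by a compactness argument for adjoint states built on the jump condition of [12]. The Hölder theorem uses an exact penalization, as does [4] for smooth domains, but with a fractional power of the distance. We then apply Bernard's version [2] of the Lasry–Lions regularization [13] at infinitely many scales.

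Section 2 contains the assumptions and a smoothing lemma. Section 3 deals with adjoint states, Section 4 with $C^1$ regularity and Section 5 with Hölder regularity. Section 6 gives the counterexamples.

## 2. Preliminaries

We write $B$ for the closed unit ball, $d_K$ for the distance to $K$ and $\partial$ for Clarke's generalized gradient. The contingent cone and Clarke's tangent cone are $T_K(x)$ and $C_K(x)$, and $N_K(x)$ is the negative polar of $C_K(x)$. The set $K$ is *sleek* if $T_K=C_K$ on $K$. The letters $c,C$ denote positive constants that may change from line to line.

We assume the following throughout.

**(A1)** $K$ is compact, connected and sleek, and $Int\,C_K(x)\ne\emptyset$ for all $x\in K$.

**(A2)** $b,g$ are $C^1$ and bounded together with their first derivatives. The Lagrangian is $C^2$ on $\mathbb R\times\mathbb R^n\times\mathbb R^m$, with $cI\le L_{uu}\le CI$ and $|L|+|L_t|+|L_x|\le C(1+|u|^2)$.

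**(A3)** $|g(t,x)^*\xi|\ge c|\xi|$ for all $t\in[0,1]$, $x\in K$ and $\xi\in span\,N_K(x)$.

Assumption (A3) is automatic when $f=u$. When $\partial K$ is $C^1$, it is condition (21) of [12].

We use three standard consequences of (A1), see [1, 16, 18].

*i*) $K$ is locally the epigraph of a Lipschitz function. If $v\in Int\,C_K(x)$, then for some $r>0$
$$y+s(v+rB)\subset Int\,K\qquad\forall\,y\in K\cap(x+rB),\ s\in(0,r]. \tag{8}$$

*ii*) The map $N_K$ has closed graph and pointed values. A vector $v$ belongs to $Int\,C_K(x)$ exactly when $\langle n,v\rangle<0$ for all nonzero $n\in N_K(x)$.

*iii*) Points $x,y$ of $K$ (of $Int\,K$) are joined in $K$ (in $Int\,K$) by a path of length at most $C|x-y|$. Hence a locally Lipschitz function on $Int\,K$ with bounded gradient is Lipschitz. If its gradient extends continuously to $K$, it is the restriction of a $C^1$ function on $\mathbb R^n$.

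By (A2), $H$ is $C^1$, and the maximizer in (3) is the unique solution of $L_u=g^*p$. It depends continuously on $(t,x,p)$. By (A2) and (A3), for $\xi\in span\,N_K(x)$,
$$H(t,x,p+\xi)\ge H(t,x,p)+\langle H_p(t,x,p),\xi\rangle+c|\xi|^2, \tag{9}$$
and therefore
$$\langle H_p(t,x,p+\xi)-H_p(t,x,p),\xi\rangle\ge c|\xi|^2. \tag{10}$$
The cones $g^*N_K(x)$ are closed and pointed. Using *ii*) and a partition of unity, we find a smooth map $\kappa$ with values in $\mathbb R^m$ such that
$$\langle n,g(t,x)\kappa(t,x)\rangle\le-|n|\qquad\forall\,n\in N_K(x). \tag{11}$$

Set $X=(0,1)\times K$ and $DW=(W_t,\nabla W)$. Limits of $DW$ are always taken along interior points of differentiability.

**Lemma 2.1.** *Let $\mathcal A\subset[0,1]\times K$ be compact, possibly empty, and let $\varepsilon:X\to\mathbb R_+$ be continuous and positive outside $\mathcal A$. Let $W$ be Lipschitz on $[0,1]\times K$, with $W_t+H(t,x,\nabla W)\le-\varepsilon$ a.e. Assume that $DW$ has a limit at each point of $\mathcal A\cap X$. Then $W$ is a uniform limit of Lipschitz functions $\widetilde W$ such that*

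*i) $\widetilde W$ is $C^1$ on $X$ and $C^\infty$ on $X\setminus\mathcal A$;*

*ii) $\widetilde W=W$ on $\mathcal A$ and for $t\in\{0,1\}$, and $D\widetilde W=\lim DW$ on $\mathcal A\cap X$;*

*iii) $\widetilde W_t+H(t,x,\nabla\widetilde W)\le-\varepsilon/2$ on $X$.*

**Proof.** Put $\Sigma=\mathcal A\cup(\{0,1\}\times K)$ and $\omega=\eta\min\{1,\varepsilon,dist(\cdot,\Sigma)^2\}$, where $\eta>0$ is small. Take a smooth locally finite partition of unity $(\chi_i)$ on $X\setminus\mathcal A$ with small compact supports $S_i$. By (8), there are $v_i$ and $r_i>0$ such that, for small $\delta>0$,
$$\zeta+\delta\big((0,v_i)+r_iB\big)\subset Int\,X\qquad\forall\,\zeta\in S_i.$$
Let $W_i(\zeta)$ be the average of $W$ over this ball against a smooth kernel. By Jensen's inequality and continuity, we can fix $\delta=\delta_i$ so that, for $\zeta\in S_i$, the ball lies within distance $\omega(\zeta)$ of $\zeta$ and
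$$|W_i-W|(1+|D\chi_i|)\le2^{-i}\omega,\qquad (W_i)_t+H(t,x,\nabla W_i)\le-3\varepsilon/4.$$
Set $\widetilde W=\sum_{i\ge1}\chi_iW_i$ outside $\Sigma$ and $\widetilde W=W$ on $\Sigma$. Then $|\widetilde W-W|\le\omega$ and, outside $\Sigma$,
$$D\widetilde W=\sum\chi_iDW_i+\sum(W_i-W)D\chi_i.$$
The last sum has norm at most $\omega$. Since $H$ is convex and locally Lipschitz in $p$, this gives *iii*) outside $\mathcal A$ when $\eta$ is small.

Let $\zeta_0\in\mathcal A\cap X$, and let $P_0$ be the limit of $DW$ there. The last formula shows that $D\widetilde W(\zeta)\to P_0$ as $\zeta\to\zeta_0$ outside $\mathcal A$. By property *iii*) of $K$, the function $W$ is differentiable at $\zeta_0$ relative to $X$, with derivative $P_0$. So is $\widetilde W$, because $\omega(\zeta)\le|\zeta-\zeta_0|^2$. Finally, the limit $P_0$ depends continuously on $\zeta_0$. Thus $\widetilde W$ is $C^1$ on $X$ with bounded derivative, and *iii*) holds on $\mathcal A\cap X$ by passing to the limit in the inequality for $W$. □

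**Corollary 2.2.** *If $W$ is Lipschitz and $W_t+H(t,x,\nabla W)\le0$ a.e., then every pair admissible on $[s,t]$ satisfies*
$$W(t,x(t))-W(s,x(s))\le\int_s^tL(\tau,x,u)\,d\tau.$$

**Proof.** For $C^1$ functions this is the chain rule. In general, apply Lemma 2.1 to $W-\delta t$ with $\mathcal A=\emptyset$, and let $\delta\to0$. □

## 3. Joint Continuity of Adjoint States

In this section $\varphi_0$ and $\varphi_1$ are Lipschitz near $K$. A vector measure $\psi$ is *normal along* $z$ if $\frac{d\psi}{d|\psi|}(t)\in N_K(z(t))$ for $|\psi|$-almost all $t$. By *ii*), the set
$$\mathcal C(z)=\{y\in C([0,T];\mathbb R^n)\mid y(t)\in Int\,C_K(z(t))\ \ \forall\,t\}$$
is a nonempty open convex cone. Localizing in time and differentiating measures shows that its polar consists of the measures normal along $z$. If $z_k\to z$ uniformly, each $y\in\mathcal C(z)$ belongs to $\mathcal C(z_k)$ for large $k$. So a weak\* limit of measures normal along $z_k$ is normal along $z$.

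**Lemma 3.1.** *Let $(z,u)$ be admissible, and let $\omega$ be the difference of two measures normal along $z$. Suppose that on $[0,T)$*
$$r(t)=-\int_0^tf_x(s,z,u)^*r\,ds+\omega([0,t]),\qquad g(t,z(t))^*r(t)=0\ \text{ a.e.}$$
*Then $r=0$ and $\omega=0$ on $[0,T)$. The same holds with time reversed.*

**Proof.** By right continuity, $g^*r$ vanishes on all of $[0,T)$. Its distributional derivative gives $|g^*d\omega|\le C(1+|u|)|r|\,dt$. By (A3), $|d\omega|$ satisfies the same type of bound. Gronwall's lemma completes the proof. □

**Lemma 3.2.** *Let $0<T\le1$, let $\Psi$ be Lipschitz near $K$, and let $(z,u)$ minimize*
$$\varphi_0(x(0))+\int_0^TL\,dt+\Psi(x(T))$$
*among all pairs admissible on $[0,T]$. Then $z\in C^1$. There are a continuous $q:[0,T]\to\mathbb R^n$ and a measure $\psi$ normal along $z$ such that $L_u(t,z,u)=g^*q$ a.e. and*
$$z'=H_p(t,z,q),\qquad dq=-H_x(t,z,q)\,dt+d\psi\quad\text{on }(0,T), \tag{12}$$
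$$q(0)-\psi(\{0\})\in\partial\varphi_0(z(0)),\qquad -q(T)-\psi(\{T\})\in\partial\Psi(z(T)). \tag{13}$$
*Moreover $\|q\|_\infty$, $|\psi|([0,T))$ and the Lipschitz constants of $z$ and of $t\mapsto H(t,z(t),q(t))$ are bounded in terms of $\|u\|_{L^2}$ and the data, independently of $T$ and $\Psi$.*

**Remark.** We call $q$ an adjoint state. Its continuity is [12, Corollary 3.5], and we recall the short argument. What we need in addition is the uniform bound. □

**Proof.** *Multipliers.* Let $y'=f_xy+gv$ with $v\in L^2$ and $y\in\mathcal C(z)$. The control $u+sv$ and the initial point $z(0)+sy(0)$ produce the trajectory $z+sy+o(s)$. By (8) and compactness, it stays in $K$ for small $s>0$. Hence
$$\varphi_0^\circ(z(0);y(0))+\Psi^\circ(z(T);y(T))+\int_0^T(L_xy+L_uv)\,dt\ge0,$$
where $^\circ$ denotes Clarke's directional derivative.

The left side is sublinear and $\mathcal C(z)$ is open. The separation theorem therefore gives $\lambda\ge0$ and a normal measure $\psi$, not both zero, together with $p_0\in\partial\varphi_0(z(0))$ and $p_1\in\partial\Psi(z(T))$, such that
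$$\lambda\Big(\langle p_0,y(0)\rangle+\langle p_1,y(T)\rangle+\int_0^T(L_xy+L_uv)\,dt\Big)+\int_{[0,T]}\langle y,d\psi\rangle=0$$
for all solutions $(y,v)$ of the linearized system. Define $q$ by
$$dq=(-f_x^*q+\lambda L_x)\,dt+d\psi,\qquad q(0-)=\lambda p_0.$$
Integration by parts yields $g^*q=\lambda L_u$ a.e. and $q(T+)=-\lambda p_1$. If $\lambda=0$, these relations and Lemma 3.1 give $\psi=0$. So we may take $\lambda=1$. Redefining $q(0)$ and $q(T)$ as limits from inside, we obtain (13), and (12) with its first equation valid a.e.

*Continuity.* Let $0<t<T$. The one-sided derivatives $z'(t\pm)=H_p(t,z,q(t\pm))$ exist, and $z'(t+)$ and $-z'(t-)$ belong to $T_K(z(t))$. By sleekness, the jump $n=\psi(\{t\})$ satisfies $\langle n,z'(t+)-z'(t-)\rangle\le0$. Then $n=0$ by (10). Thus $q$ is continuous, $z\in C^1$ and
$$\langle n,z'(t)\rangle=0\qquad\forall\,n\in N_K(z(t)),\ 0<t<T. \tag{14}$$
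The chain rule for continuous functions of bounded variation now gives
$$\tfrac{d}{dt}H(t,z,q)=H_t(t,z,q). \tag{15}$$

*Bounds.* For $n=\psi(\{0\})$ we have $\langle n,H_p(0,z(0),p_0+n)\rangle=\langle n,z'(0)\rangle\le0$. By (10), $|n|\le C$, so $|q(0)|\le C$. Put
$$a=1+|u|,\qquad M(t)=1+\max_{[0,t]}|q|,\qquad I(t)=1+\int_0^taM\,ds.$$
We have $|H_t|+|H_x|\le C(a|q|+a^2)$, so (15) gives $H(t,z,q)\le CI$. Since $H\ge c|g^*q|^2-C|q|-C$, it follows that $|g^*q|^2\le C(I+M)$. Differentiating $\langle q,g\kappa\rangle=\langle g^*q,\kappa\rangle$ along $z$ and using (11), we get
$$|\psi|((0,t))\le CI+C\sqrt{I+M}.$$
By (12), $M$ satisfies the same bound, whence $M\le CI$. Gronwall's lemma bounds $M$, and the other bounds follow. □

Define the cost-to-come function on $[0,1]\times K$ by
$$U(t,y)=\inf\Big\{\varphi_0(x(0))+\int_0^tL\,ds\ \Big|\ (x,u)\text{ admissible on }[0,t],\ x(t)=y\Big\}.$$

**Proposition 3.3.** *The function $U$ is Lipschitz. At each interior point $(T,y)$ of differentiability there is a minimizer $(z,u)$ with $q,\psi$ as in Lemma 3.2, for a suitable $\Psi$, such that*
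$$DU(T,y)=\big(-H(T,y,q(T)),\,q(T)\big). \tag{16}$$
*The bounds of Lemma 3.2 are uniform in $(T,y)$.*

**Proof.** By (11), for a large constant $R$ the feedback $u=-R\kappa$ keeps backward trajectories in $K$. So $U$ is bounded. By the direct method, $U$ is lower semicontinuous, the infimum is attained, and the optimal controls are bounded in $L^2$.

Let $(e,p)$ be a Fréchet subgradient of $U$ at $(T,y)\in Int\,X$. There is a $C^1$ function $\Phi\le U$ with $\Phi(T,y)=U(T,y)$ and $D\Phi(T,y)=(e,p)$. A minimizer $(z,u)$ for $U(T,y)$ solves the problem of Lemma 3.2 with $\Psi=-\Phi(T,\cdot)$. Since $y\in Int\,K$, (13) gives $q(T)=p$. From
$$\Phi(T,y)-\Phi(s,z(s))\ge\int_s^TL\,dt\qquad(s<T)$$
we get $e+H(T,y,p)\ge0$. Prolonging $z$ beyond $T$ by constant controls gives the opposite inequality. This proves (16) and shows that all Fréchet subgradients are uniformly bounded.

A lower semicontinuous function with this property is locally Lipschitz, with the same bound [8, Chapter 1, Theorem 7.3]. Hence $U|_{Int\,X}$ has a Lipschitz extension $\bar U$ to $[0,1]\times K$, and $U\le\bar U$ by lower semicontinuity. Using the control $0$, we see that $\bar U(0,\cdot)\le\varphi_0$ on $Int\,K$, and hence on $K$. Corollary 2.2 then gives $\bar U\le U$. □

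Let $\mathcal A$ be the union of the graphs of all optimal trajectories of (2). It is compact, again by the direct method.

**Theorem 3.4.** *Assume that $f=u$, or that $\varphi_0,\varphi_1$ are $C^1$. Let $\bar z$ be optimal for (2), with adjoint state $\bar q$. Let $0<t_0<1$ and $y_0=\bar z(t_0)$. Then*
$$\lim_{(t,y)\to(t_0,y_0)}DU(t,y)=\big(-H(t_0,y_0,\bar q(t_0)),\,\bar q(t_0)\big).$$

**Proof.** Let $(t_k,y_k)\to(t_0,y_0)$ be interior points of differentiability, and take $z_k,u_k,q_k,\psi_k$ from Proposition 3.3. By the uniform bounds and Helly's theorem, we may assume that $z_k\to z$ uniformly, that $q_k\to q$ and $u_k\to u$ a.e. on $[0,t_0)$, that $\psi_k\to\psi$ weakly\*, and that $q_k(t_k)\to p$. By (16), it suffices to show that $p=\bar q(t_0)$.

Since $U$ is continuous, $(z,u)$ is a minimizer for $U(t_0,y_0)$. So the trajectory equal to $z$ before $t_0$ and to $\bar z$ after $t_0$ is optimal for (2). Let $\hat q$ be an adjoint state for it. We claim that
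$$q=\hat q\ \text{ a.e. on }(0,t_0),\qquad \hat q=\bar q\ \text{ on }(t_0,1). \tag{17}$$
In each of these pairs, both functions have the same image $L_u$ under $g^*$. This proves (17) when $f=u$. If $\varphi_0,\varphi_1$ are $C^1$, then $q$ and $\hat q$ solve the same linear adjoint equation, driven by normal measures, with the same initial datum $\nabla\varphi_0(z(0))$. Lemma 3.1 gives the first identity, and its time reversed version gives the second. Since $\hat q$ is continuous, $\hat q(t_0)=\bar q(t_0)$.

It remains to exclude a concentration of $\psi_k$ just before $t_k$. For $s<t_0$,
$$q_k(t_k)-q_k(s)=\psi_k((s,t_k))+O(t_k-s).$$
The masses of $\psi_k$ are bounded, $N_K$ has closed graph, and $N_K(y_0)$ is a convex cone. Let $k\to\infty$, and then $s\to t_0$ through times at which $q_k(s)\to\hat q(s)$. We obtain
$$n:=p-\bar q(t_0)\in N_K(y_0).$$
The functions $H(t,z_k,q_k)$ are equi-Lipschitz, so the same limits give
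$$H(t_0,y_0,\bar q(t_0)+n)=H(t_0,y_0,\bar q(t_0)).$$
By (14) for $\bar z$, we have $\langle H_p(t_0,y_0,\bar q(t_0)),n\rangle=0$. Now (9) forces $n=0$. □

## 4. $C^1$-Verification Functions and $C^1$-Subsolutions

**Theorem 4.1.** *Assume (A1)–(A3) and one of the following:*

*I) $f=u$, and $\varphi_0,\varphi_1:K\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous and not identically $+\infty$;*

*II) $\varphi_0,\varphi_1\in C^1(\mathbb R^n)$.*

*Then (2) has a verification function $W$ of class $C^1$ on $X=(0,1)\times K$. On $X\setminus\mathcal A$ it is $C^\infty$ and satisfies $W_t+H(t,x,\nabla W)<0$. For every optimal $z$, the function $\nabla W(t,z(t))$, $0<t<1$, satisfies (12) with a measure normal along $z$.*

**Remark.** *i*) It follows that an admissible pair is optimal if and only if $W_t+\langle\nabla W,f\rangle=L$ a.e. along it and both end point inequalities in (4) are equalities at its ends. In particular, all minimizers satisfy (5).

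*ii*) Case I includes fixed end points. Case II also covers almost every fixed initial point. Indeed, by Proposition 3.3 with time reversed, the optimal cost $V(x_0)$ from the initial point $x_0$ is Lipschitz. At an interior point of differentiability, take for $-\varphi_0$ a $C^1$ function touching $V$ from below. □

**Proof.** We first reduce case I to Lipschitz costs. The least action $S(x,y)$ from $x$ to $y$ in time one is Lipschitz on $K\times K$. To move an end point by a small distance $h$, run a minimizer in time $1-h$ and add a path of length at most $Ch$. By (A2), this changes the action by $O(h)$. Now replace $\varphi_i$ by its minorant $\min_{y\in K}(\varphi_i(y)+R|\cdot-y|)$, with $R$ larger than the Lipschitz constant of $S$. Neither $\bar J$ nor the minimizers change.

Choose smooth functions $0\le\beta_i\le1$ with compact supports disjoint from $\mathcal A$, such that the sets $\{\beta_i>0\}$ cover $X\setminus\mathcal A$. By the direct method, trajectories whose graphs meet the support of $\beta_i$ have cost at least $\bar J+\delta_i$, for some $\delta_i>0$. Replacing $L$ by $L-\delta_i\beta_i$ therefore leaves the minimum unchanged.

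Take $\lambda_i>0$ with $\sum\lambda_i\le1$, so small that $\varepsilon=\sum\lambda_i\delta_i\beta_i$ is smooth with bounded derivatives. Averaging the inequalities for the costs shows that the Lagrangian $L-\varepsilon$ still has minimum $\bar J$. Since $\varepsilon$ and $D\varepsilon$ vanish on $\mathcal A$, the original minimizers remain minimizers, with the same adjoint states.

Let $U$ be the cost-to-come function for $L-\varepsilon$. By Proposition 3.3,
$$U_t+H(t,x,\nabla U)=-\varepsilon\ \text{ a.e.},\qquad U(0,\cdot)=\varphi_0,\qquad U(1,\cdot)+\varphi_1\ge\bar J.$$
By Theorem 3.4, $DU$ has a limit at each point of $\mathcal A\cap X$, and its space component is the adjoint state. Lemma 2.1 provides $W$. □

We call $H\in C^2(\mathbb R^n\times\mathbb R^n)$ a *Tonelli Hamiltonian* if $H_{pp}>0$ and $H$ is superlinear in $p$, locally uniformly in $x$.

For the study of (6) we may normalize $H$ as follows. Choose $R$ with $H>E$ on $K\times\{|p|\ge R\}$, and replace $H$ by
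$$\chi(p)H(\pi(x),p)+M\Theta(p).$$
Here $\pi$ is smooth, compactly supported and equal to the identity near $K$. The cutoff $\chi$ equals $1$ on $2RB$. The function $\Theta\ge0$ is smooth and convex, vanishes on $RB$, and has a bounded Hessian which is at least $I$ outside $2RB$.

For large $M$, the set $\{x\in K,\ H\le E\}$ is unchanged, and so is $H$ near it. The new $H$ and its Legendre transform $L(x,v)$ satisfy
$$H_{pp},\,L_{vv}\ge cI,\qquad D^2H,\ D^2L,\ H_x,\ L_x,\ H(\cdot,0),\ H_p(\cdot,0)\ \text{ are bounded}. \tag{18}$$
In particular, (A2) and (A3) hold with $f=u$. By Corollary 2.2, a Lipschitz solution $w$ of (6) satisfies
$$w(z(T))-w(z(0))\le\int_0^T\big(L(z,z')+E\big)\,dt\quad\text{for all curves }z\in W^{1,2}\text{ in }K. \tag{19}$$

**Theorem 4.2.** *Let $K$ satisfy (A1) and let $H$ be a Tonelli Hamiltonian. Every Lipschitz solution $w$ of (6) is a uniform limit of solutions of class $C^1(K)$. In particular, the critical value is*
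$$\min_{W\in C^1(K)}\ \max_{x\in K}H(x,\nabla W(x)),$$
*and the minimum is attained.*

**Proof.** Consider the Bolza problem on $[0,\delta]$ with $f=u$, $\varphi_0=w$ and $\varphi_1=-w$. By (19), its value is at least $-E\delta$. After a rescaling of time, Theorem 4.1 gives a verification function $Z$ with $Z(0,\cdot)\le w$ and $Z(\delta,\cdot)\ge w-E\delta$. Put
$$W=\frac1\delta\int_0^\delta Z(t,\cdot)\,dt.$$
By dominated convergence, $W\in C^1(K)$. By Jensen's inequality,
$$H(x,\nabla W)\le\frac{Z(0,x)-Z(\delta,x)}\delta\le E.$$
Since $Z_t\le-\min H$, we have $|W-w|\le C\delta$. Finally, a least admissible level $E$ exists by Ascoli's theorem and the convexity of $H$. □

## 5. Hölder Continuity of the Gradient

**Theorem 5.1.** *Let $K$ satisfy (A1) and (7), let $H$ be a Tonelli Hamiltonian, and put $\gamma=\alpha/(1+\alpha)$. Every Lipschitz solution $w$ of (6) is a uniform limit of solutions in $C^{1,\gamma}(K)\cap C^{1,1}_{loc}(Int\,K)$.*

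We may assume (18) and $E=0$. Put
$$\beta=2\gamma\in(0,1],\qquad\rho=\min\{d_K,1\},\qquad P=\Lambda\rho^\beta.$$
A function $v$ on $\mathbb R^n$ is called *dominated* if
$$v(z(T))-v(z(0))\le\int_0^T\big(L(z,z')+P(z)\big)\,dt$$
for all $T\ge0$ and all curves $z\in W^{1,2}$ in $\mathbb R^n$. For fixed $\Lambda$, dominated functions are equi-Lipschitz.

**Lemma 5.2.** *For large $\Lambda$, the function $w$ has a dominated extension to $\mathbb R^n$.*

**Proof.** Extend $w$ to a bounded $\ell$-Lipschitz function on $\mathbb R^n$ and set $w^\pm=w\pm\lambda\rho$. The constant $\lambda$, fixed below, depends only on $\ell$ and $H$. The constants $c,C$ do not depend on $\Lambda$. For a curve on $[0,T]$ put
$$F(z)=w^+(z(0))-w^-(z(T))+\int_0^T(L+P)\,dt.$$
It suffices to show that $F\ge0$. The extension is then the infimum of $w(z(0))+\int(L+P)\,dt$ over all curves from $K$ to the given point.

Suppose that $F$ takes negative values. Let $\mu(T)$ be its infimum over curves of duration at most $T$. Then $\mu(0)=0$, and $\mu$ is continuous, because removing a final piece of duration $\delta$ increases $F$ by at most $C\delta$. Fix $T$ with $-1\le\mu(T)<0$. Note that
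$$F(z)\ge\int_0^T(L+P-\ell|z'|)\,dt. \tag{20}$$
So a curve with $F<0$ passes through a point where $P\le C$, and such a point is close to $K$. The direct method gives a minimizer $z$, whose duration we again call $T$. By (19), $D:=\max_td_K(z(t))>0$.

*Step 1. Size and speed of the excursion.* The restrictions of $z$ to $[0,s_1]$ and to $[s_2,T]$ have $F\ge-1$. Hence
$$\int_{s_1}^{s_2}(|z'|^2+P(z))\,dt\le C\qquad\text{whenever }0\le s_2-s_1\le1.$$
On such an interval, the variation of $\sqrt\Lambda\,\rho(z)^{1+\beta/2}$ is at most $C\int\sqrt P\,|z'|\,dt\le C$. Each time lies in such an interval containing a point where $P\le C$. This follows from the last display if $T\ge1$, and from (20) if $T<1$. Therefore $D\to0$ as $\Lambda\to\infty$.

Let $q=L_v(z,z')$. Variations of the time parameter show that $H(z,q)-P(z)$ is a.e. constant. This constant is at most $C$, since otherwise $L\ge\ell|z'|$ a.e., contrary to (20). Thus
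$$|z'|\le s,\qquad s^2=C(1+\Lambda D^\beta).$$

Away from $K$ the penalty is locally Lipschitz, so the nonsmooth Euler–Lagrange and transversality conditions [7] apply. On the set where $z(t)\notin K$, the function $q$ is locally absolutely continuous and
$$q'=L_x+\Lambda\beta\,d_K(z)^{\beta-1}\nu,\qquad\nu(t)\in\partial d_K(z(t)). \tag{21}$$
At end points lying outside $K$,
$$q(0)\in\lambda\,\partial d_K(z(0))+\ell B,\qquad q(T)\in-\lambda\,\partial d_K(z(T))+\ell B. \tag{22}$$
Here $\partial d_K(x)$ is the convex hull of the vectors $(x-y)/|x-y|$, where $y$ runs over the points of $K$ nearest to $x$.

*Step 2. The farthest point.* Let $d_K(z(t_0))=D$, and let $x_0\in K$ be nearest to $z(t_0)$. For a small $\eta>0$ put
$$n=\frac{z(t_0)-x_0}{D}\in N_K(x_0),\qquad h(t)=\langle n,z(t)-x_0\rangle,\qquad\tau=\frac{\eta D^{1/(1+\alpha)}}s.$$
Let $|t-t_0|\le\tau$, and let $y\in K$ be nearest to $z(t)$. For large $\Lambda$,
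$$|y-x_0|\le2D+s\tau\le2\eta D^{1/(1+\alpha)}.$$
By (7), with $\eta'=C_0(2\eta)^{1+\alpha}$,
$$h(t)\le\langle n,z(t)-y\rangle+\eta'D\le(1+\eta')D. \tag{23}$$

Call such a time $t$ *good* if $h(t)\ge(1-\eta')D$. At a good time, (23) gives $\langle n,z(t)-y\rangle\ge(1-2\eta')D$. So $z(t)\notin K$, and every $\nu\in\partial d_K(z(t))$ is within $2\sqrt{\eta'}$ of $n$.

Fix $\eta$ so small that this implies $\langle n,H_{pp}\nu\rangle\ge c$ for all values of $H_{pp}$. Recall that $z'=H_p(z,q)$. By (22), we can fix $\lambda$ so that $h'(0)>0$ if $0$ is good, and $h'(T)<0$ if $T$ is good. By (21), for large $\Lambda$ and almost all good times,
$$h''\ge c\Lambda D^{\beta-1}-C(1+s)\ge\tfrac c2\Lambda D^{\beta-1}.$$

Assume that $h'(t_0)\ge0$. The other case is treated in the same way backward in time. After $t_0$, the function $h$ is convex and nondecreasing as long as times remain good. So they remain good until $t_0+\tau$, and $T$ is not reached before then. Using (23) and the identity $\beta+2/(1+\alpha)=2$, we obtain
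$$\eta'D\ge h(t_0+\tau)-D\ge c\Lambda D^{\beta-1}\tau^2\ge c\,\frac{\Lambda D}{1+\Lambda D^\beta}.$$
This is impossible for large $\Lambda$, since $D\to0$. □

For a bounded continuous potential $Q$ and a Lipschitz function $v$ on $\mathbb R^n$, define
$$T_t^-v(y)=\inf_{z(t)=y}\Big(v(z(0))+\int_0^t(L+Q)\,ds\Big),\qquad T_t^+v(x)=\sup_{z(0)=x}\Big(v(z(t))-\int_0^t(L+Q)\,ds\Big).$$
These semigroups are monotone and nonexpansive for the uniform norm. Replacing $Q$ by $Q'$ changes their values by at most $t\|Q-Q'\|_\infty$. We say that $v$ is $a$-semiconvex if $v+\frac a2|x|^2$ is convex, and $a$-semiconcave if $-v$ is $a$-semiconvex.

The next lemma is a quantitative form of the argument of [2].

**Lemma 5.3.** *There are $\delta_0,C_1>0$, depending only on $L$, with the following property. Let $Q\in C^2$, $0<t\le\delta_0$ and $t^2\|D^2Q\|_\infty\le\delta_0$. Then*

*i) $T_t^-v$ is $(C_1/t)$-semiconcave;*

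*ii) if $v$ is $(\delta_0/t)$-semiconvex, then $T_t^-v$ is $(C_1/t)$-semiconvex and $T_t^+T_t^-v=v$.*

*The same holds when $T^-$ and $T^+$ are exchanged, together with convexity and concavity.*

**Proof.** For *i*), compare a curve $z$ with the curves $z(s)\pm(s/t)h$, where $h\in\mathbb R^n$, and use (18).

For *ii*), let $G(z)=v(z(0))+\int_0^t(L+Q)\,ds$. By (18), its second derivative along a line of direction $y(\cdot)$ is, in the sense of distributions, at least
$$c\int_0^t|y'|^2ds-\frac{C\delta_0}t\|y\|_\infty^2.$$
Also $\|y\|_\infty^2\le2|y(t)|^2+2t\int_0^t|y'|^2ds$. Hence $G(z)+|z(t)|^2/(2t)$ is convex if $\delta_0$ is small. Minimizing with $z(t)$ fixed shows that $T_t^-v$ is $(1/t)$-semiconvex.

Given $x$ and $p\in\partial v(x)$, let $z$ be the extremal of $L+Q$ with initial point $x$ and initial momentum $p$. It is a critical point of $G$ among curves with the same terminal point, and hence a minimizer. This gives $T_t^+T_t^-v(x)\ge v(x)$. The opposite inequality always holds. Reversing time gives the last assertion. □

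**Proof of Theorem 5.1.** *Construction.* Let $v_0$ be the extension given by Lemma 5.2. Set $\sigma_k=\theta_1^k\sigma_0$ and $\tau_k=\theta_2\sigma_k$, where $\sigma_0,\theta_1,\theta_2\in(0,1)$ are small. Using the semigroups with potential $P$, define
$$R_k=T^-_{\tau_k}T^+_{\tau_k+\sigma_k}T^-_{\sigma_k},\qquad v_{k+1}=R_kv_k.$$
A function $v$ is dominated exactly when $v\le T_t^-v$ for all $t$, or equivalently when $T_t^+v\le v$ for all $t$. So both semigroups preserve domination. With $\delta=\sum_k(\sigma_k+\tau_k)$, we get
$$T_\delta^+v_0\le v_k\le T_\delta^-v_0. \tag{24}$$

Let $Q_k$ be the mollification of $P$ at radius $r_k=A\sigma_k^{1+\alpha}$. Since $P$ is $\beta$-Hölder,
$$\|Q_k-P\|_\infty\le Cr_k^\beta,\qquad\|\nabla Q_k\|_\infty\le Cr_k^{\beta-1},\qquad\|D^2Q_k\|_\infty\le Cr_k^{\beta-2}.$$
As $\sigma_k^2r_k^{\beta-2}=A^{\beta-2}$, we can fix $A$ so large that Lemma 5.3 applies to $Q_k$ for all $t\le2\sigma_k$.

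Let $\widetilde R_k$ be defined like $R_k$, with $Q_k$ in place of $P$. For every Lipschitz $v$,
$$\|R_kv-\widetilde R_kv\|_\infty\le C\sigma_k^{1+2\alpha}. \tag{25}$$
Put $\phi_k=\widetilde R_kv_k$, and choose $\theta_2$ with $C_1\theta_2\le\delta_0$. By Lemma 5.3, $\phi_k$ is both $(C_1/\tau_k)$-semiconvex and $(C_1/\tau_k)$-semiconcave. Hence
$$Lip(\nabla\phi_k)\le C_1/\tau_k. \tag{26}$$

*Later steps preserve earlier scales.* Choose $\theta_1$ with $C_1\theta_1\le\delta_0\theta_2$. Note that
$$\widetilde R_j=(T^-_{\tau_j}T^+_{\tau_j})(T^+_{\sigma_j}T^-_{\sigma_j}),$$
where the semigroups have potential $Q_j$. So (26) and Lemma 5.3 give
$$\widetilde R_j\phi_k=\phi_k\qquad\forall\,j>k. \tag{27}$$
Since $R_j$ is nonexpansive, (25) and (27) imply
$$\|v_{j+1}-\phi_k\|_\infty\le\|v_j-\phi_k\|_\infty+C\sigma_j^{1+2\alpha}\qquad(j>k).$$
Also $\|v_{k+1}-\phi_k\|_\infty\le C\sigma_k^{1+2\alpha}$ by (25). Therefore $v_j$ converges uniformly to a dominated function $W$, and
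$$\|W-\phi_k\|_\infty\le C\sigma_k^{1+2\alpha}. \tag{28}$$

*Regularity.* Apply the inequality $\|\nabla\phi\|_\infty^2\le C\|\phi\|_\infty Lip(\nabla\phi)$ to $\phi_{k+1}-\phi_k$. By (26) and (28), $W\in C^1$ and $\|\nabla W-\nabla\phi_k\|_\infty\le C\sigma_k^\alpha$. Thus
$$|\nabla W(x)-\nabla W(y)|\le C\sigma_k^\alpha+C|x-y|/\sigma_k.$$
Taking $\sigma_k$ of the order of $|x-y|^{1/(1+\alpha)}$ shows that $W\in C^{1,\gamma}$. Domination gives $H(x,\nabla W)\le P$, which is (6) on $K$.

By (24), every curve $z:[0,\delta]\to K$ satisfies
$$W(z(\delta))\le w(z(0))+\int_0^\delta L\,dt,\qquad W(z(0))\ge w(z(\delta))-\int_0^\delta L\,dt. \tag{29}$$
Constant curves give $|W-w|\le C\delta$ on $K$, and $\delta$ is as small as we wish.

It remains to prove interior regularity. Translating curves shows that one semigroup step in $\widetilde R_k$ increases a Lipschitz constant by at most $C\sigma_k(1+\|\nabla Q_k\|_\infty)\le C$. So all the functions involved are equi-Lipschitz. Comparison with constant curves then shows that optimal curves for $T_t^\pm$ have length at most $Ct$. Hence the values of $R_jv_j$, $\widetilde R_jv_j$ and $\widetilde R_j\phi_k$ at a point depend only on the data within distance $C\sigma_j$ of it.

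Both $P$ and $Q_j$ vanish at points of $K$ farther than $r_j$ from $\partial K$. By (27) and induction on $j$, we conclude that $W=\phi_k$ at all points of $K$ farther than $C\sigma_k$ from $\partial K$. So $W\in C^{1,1}_{loc}(Int\,K)$. □

The same exponent is available for the Bolza problem.

**Corollary 5.4.** *In case I of Theorem 4.1, assume (7). For every $\delta\in(0,1/2)$ there is a verification function of class $C^{1,\gamma}$ on $[\delta,1-\delta]\times K$.*

**Proof.** As before, we may assume that $\varphi_0,\varphi_1$ are Lipschitz. We may also assume that $\delta$ is small. Let $U$ be the cost-to-come function, $V$ the cost-to-go function, and $\underline U=\bar J-V\le U$. Proposition 3.3 applies to $U$ and, with time reversed, to $V$. Let $R$ exceed the norms of $(-H,q)$ along all the minimizers it provides.

The set $[0,1]\times K$ satisfies (A1) and (7), and
$$\mathcal H(t,x,e,p)=\exp\big(e+H(t,x,p)\big)-1+\big(|(e,p)|-R\big)_+^3$$
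is a Tonelli Hamiltonian on $\mathbb R^{1+n}$. Apply the construction of Theorem 5.1 to the solution $U$ of $\mathcal H\le0$. It gives $Z\in C^{1,\gamma}$ satisfying (29) and $Z_t+H(t,x,\nabla Z)\le0$.

Along the minimizers above, $\mathcal H$ vanishes at $(-H,q)$ and its gradient in $(e,p)$ is $(1,z')$. So the Lagrangian of $\mathcal H$ along $(t,z(t))$ equals $L(t,z,z')$. Therefore (29), together with $\underline U\le U$, gives $Z\le U$ for $t\ge\delta$ and $Z\ge\underline U$ for $t\le1-\delta$. These inequalities hold first at points of differentiability, and then everywhere by continuity.

The function $\max\{\underline U,\min\{Z,U\}\}$ satisfies (4) and equals $Z$ on $[\delta,1-\delta]\times K$. □

## 6. Sharpness

**Example 6.1.** Let $O\subset\mathbb R^2$ be a convex body with perimeter $\ell$. Its horizontal width is less than $\ell/2$. Choose $a$ strictly between these two numbers, so that $O'=O+(a,0)$ is disjoint from $O$. Let $K$ be a large closed disc from which the interiors of $O$ and $O'$ are removed.

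Take a smooth vector field $Y$ on $\mathbb R^2$ which is curl free near $K$, with circulation $\ell$ around $O$ and $2a$ around $O'$. Put
$$H(x,p)=\tfrac12|p+Y(x)|^2.$$

A simple loop in $K$ has length at least $\ell$ if it surrounds one obstacle, and at least $\ell+2a$ if it surrounds both. Splitting polygonal loops into simple ones, we see that the circulation of $Y$ along any polygonal loop in $Int\,K$ is at most its length. Hence
$$w(y)=\inf\int\big(|z'|-\langle Y(z),z'\rangle\big)\,dt,$$
taken over polygonal paths in $Int\,K$ from a fixed point to $y$, is finite. It satisfies $|\nabla w+Y|\le1$ a.e., so it solves (6) with $E=1/2$.

Let $\Gamma_1=\partial O$, and let $\Gamma_2$ be the boundary of the convex hull of $O\cup O'$. Orient both counterclockwise. On each of them the circulation of $Y$ equals the length. So $1/2$ is the critical value, and every critical subsolution $W\in C^1(K)$ satisfies
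$$\nabla W+Y=\text{the unit tangent vector}\quad\text{a.e. on }\Gamma_1\text{ and on }\Gamma_2. \tag{30}$$
We draw four conclusions.

*i*) Let $\partial O$ be of class $C^{1,\alpha}$, with top point at the origin and equation $x_2=-|x_1|^{1+\alpha}$ nearby. Then $K$ satisfies (A1) and (7). For small $s>0$, the points $(s,-s^{1+\alpha})\in\Gamma_1$ and $(s,0)\in\Gamma_2$ are at distance $s^{1+\alpha}$, while their unit tangents differ by at least $cs^\alpha$. By (30), no critical subsolution is $C^{1,\gamma'}$ with $\gamma'>\alpha/(1+\alpha)$. The exponent of Theorem 5.1 is therefore optimal for every $\alpha\in(0,1]$.

*ii*) If $O$ is a disc, the same computation excludes every exponent above $1/2$, although $\partial K$ is analytic.

*iii*) Replace $|x_1|^{1+\alpha}$ by $\phi(|x_1|)$, where $\phi$ is convex and $C^1$, with $\phi(0)=\phi'(0)=0$. The two points are now at distance $\phi(s)\le s$, and their tangents differ by at least $c\phi'(s)$. Since $\phi'$ may tend to zero arbitrarily slowly, no fixed modulus of continuity can be added to Theorem 4.2.

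*iv*) If $O$ is a square, then $K$ satisfies all of (A1) except sleekness. The tangent to $\Gamma_1$ jumps, so by (30) there is no $C^1$ critical subsolution.
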